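# A Short Convergence Proof for Dual Coordinate Descent on Structural SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Structural Support Vector Machine (SSVM) can have exponentially many dual variables, so dual solvers update only a *working set* that grows during training. Chang and Yih (2013) bound the number of iterations that their solver, DCD-SSVM, needs for dual accuracy $\epsilon$ by $O(\epsilon^{-2}\log(1/\epsilon))$. Their argument counts the changes to the working sets and applies the error-bound theory of coordinate descent between changes.

This paper gives a short, self-contained proof that uses neither ingredient. We assume finite output spaces, exact inference, and an insertion threshold no larger than an explicit multiple of $\epsilon$. Then $O(1/\epsilon)$ iterations suffice for every update order, with an explicit constant proportional to the size of the working sets. Two separate refinements follow. With uniform shuffling, the expected error is at most $\epsilon$ after $O(\epsilon^{-1}\log(1/\epsilon))$ iterations, independently of the number of structures. With a non-explicit, data-dependent constant, $O(\log(1/\epsilon))$ iterations suffice for every order.

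## 1 Introduction

Tagging and parsing require a learner to choose among a very large number of output structures. In the dual of an SSVM, each structure has its own variable, and a practical solver can visit only a few of them. The dual coordinate descent (DCD) algorithms of Chang and Yih (2013) use inference to select the variables worth visiting, and optimize those one at a time.

The main theorem of Chang and Yih (their Theorem 3) says that DCD-SSVM reaches accuracy $\epsilon$ within $O(\epsilon^{-2}\log(1/\epsilon))$ iterations. It rests on two other results. Their Theorem 1 bounds the number of insertions into the working sets, following Joachims et al. (2009). Their Theorem 2 gives linear convergence while the working sets stay fixed, by appeal to Luo and Tseng (1993) and Wang and Lin (2014). Most of the difficulty lies in this second step, because the dual objective need not be strongly convex.

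We show that there is no need to wait for the working sets to settle. During one pass over the data, every variable nearly satisfies its optimality condition at *some* moment. For a variable in a working set, this happens when it is updated. For the other variables, it happens when inference is run. If the model moves little during the pass, all these conditions still nearly hold at the end. If the model moves a lot, the objective drops.

The paper makes two contributions, both for finite output spaces, exact inference and a threshold suitably small in terms of $\epsilon$. Firstly, the observation above gives an $O(1/\epsilon)$ bound on the iterations needed for dual accuracy $\epsilon$, and hence the theorem of Chang and Yih. The proof uses only the expansion of a quadratic and the Cauchy–Schwarz inequality. As in the original analysis, the constant depends on the working sets, but here only through their size. Secondly, we show that uniform shuffling removes this dependence in expectation, and that the whole algorithm converges linearly, up to a threshold term, at a data-dependent rate.

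Sec. 2 fixes the setting and reviews earlier analyses. Sec. 3 contains the entire proof of the main theorem. Sec. 4 gives the two refinements, and Sec. 5 concludes.

## 2 Background and Related Work

There are $l$ training pairs $(\mathbf{x}_i,\mathbf{y}_i)$, each with a finite set $\mathcal{Y}(\mathbf{x}_i)$ of structures. We are given a feature map $\Phi$, a loss $\Delta(\mathbf{y}_i,\mathbf{y})\ge0$ and a regularization parameter $C>0$. Write $\Phi_{\mathbf{y}_i,\mathbf{y}}(\mathbf{x}_i)=\Phi(\mathbf{x}_i,\mathbf{y}_i)-\Phi(\mathbf{x}_i,\mathbf{y})$, and let $R$ be the largest norm of these vectors. Let $\Delta$ be the largest loss. We assume $\Delta>0$, since otherwise the starting point is optimal.

A single index $j=(i,\mathbf{y})$ ranges over the $N=\sum_i|\mathcal{Y}(\mathbf{x}_i)|$ dual variables. Two constants appear throughout:
$$L=R^2+\frac1{2C},\qquad A=4Cl\Delta .$$

### 2.1 The L2-Loss SSVM and DCD

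**Dual Problem** We use the familiar device of giving each example one private feature (see, e.g., Freund and Schapire, 1999). With $\mathbf{e}_i$ the $i$-th unit vector of $\mathbb{R}^l$, put
$$\mathbf{a}_j=\Big(\Phi_{\mathbf{y}_i,\mathbf{y}}(\mathbf{x}_i),\ \frac{\mathbf{e}_i}{\sqrt{2C}}\Big),\qquad b_j=\Delta(\mathbf{y}_i,\mathbf{y}),\qquad \mathbf{z}(\alpha)=\sum_j\alpha_j\mathbf{a}_j .$$
Then $0<\|\mathbf{a}_j\|^2\le L$, and the first block of $\mathbf{z}=\mathbf{z}(\alpha)$ is the weight vector $\mathbf{w}$. The dual problem, Eq. (4) of Chang and Yih, is
$$\min_{\alpha\ge0}\ F(\alpha)=\tfrac12\|\mathbf{z}(\alpha)\|^2-\sum_jb_j\alpha_j .$$
A point $\alpha\ge0$ is *$\epsilon$-optimal* if $F(\alpha)$ is within $\epsilon$ of the optimal value $F^*$.

Define the *violation* $v_j(\mathbf{u})=b_j-\mathbf{a}_j^T\mathbf{u}$. At $\mathbf{z}=\mathbf{z}(\alpha)$ it equals
$$v_j(\mathbf{z})=\Delta(\mathbf{y}_i,\mathbf{y})-\mathbf{w}^T\Phi_{\mathbf{y}_i,\mathbf{y}}(\mathbf{x}_i)-\frac1{2C}\sum_{\mathbf{y}'}\alpha_{i,\mathbf{y}'} .\tag{1}$$
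Expanding the square in $F$ gives, for every $\beta$,
$$F(\alpha)-F(\beta)=\sum_j(\beta_j-\alpha_j)\,v_j(\mathbf{z})-\tfrac12\|\mathbf{z}(\beta)-\mathbf{z}\|^2 .\tag{2}$$

**Algorithms** An *update* of $j$ minimizes $F$ over $\alpha_j\ge0$:
$$s=\max\{v_j(\mathbf{z})/\|\mathbf{a}_j\|^2,\ -\alpha_j\},\qquad \alpha_j'=\alpha_j+s,\qquad \mathbf{z}'=\mathbf{z}+s\mathbf{a}_j .\tag{3}$$
The routine UPDATEWEIGHT$(i)$ updates each variable in the working set $\mathcal{W}_i$ once. Training starts from $\alpha=0$ and empty working sets. Given an integer $r\ge0$ and a threshold $\delta\ge0$, one *iteration* has two parts.

1. Make $r$ passes over the examples, calling UPDATEWEIGHT on each.
2. Make one *inference pass*. For each example $i$ in turn, find its variable $k=(i,\bar{\mathbf{y}})$ of largest violation. If $v_k(\mathbf{z})\ge\delta$, put $k$ in $\mathcal{W}_i$. Then call UPDATEWEIGHT$(i)$.

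By Eq. (1), finding $k$ is exactly loss-augmented inference. This algorithm is DCD-SSVM, and the case $r=0$ is DCD-Light. Chang and Yih shuffle the examples and the working sets, keeping the newest member of a working set first. Unless stated otherwise, we allow arbitrary orders. As in their implementation, a variable may be deleted from its working set after an update leaves it at zero.

We write $h_t$ for the value of $F-F^*$ after $t$ iterations.

**The Threshold** Any convergence theorem must tie $\delta$ to $\epsilon$: if $\delta>\Delta$, the algorithm never leaves $\alpha=0$. Chang and Yih leave the relation implicit. Their passage from $1/\delta^2$ insertions to a factor $1/\epsilon^2$ corresponds to taking $\delta$ proportional to $\epsilon$, as we do in Sec. 3.

### 2.2 Earlier Analyses

**Linear Rates** Eq. (3) is the update of Hildreth (1957). Its linear convergence on a fixed set of variables was studied by Iusem and De Pierro (1990), and also follows from error bounds (Luo and Tseng, 1993; Wang and Lin, 2014). Gladin and Ibodova (2026) give a compact and sharper analysis for SVM duals, whose general guarantee uses the bound of Hoffman (1952). Substituting it into the argument of Chang and Yih would still require that bound and the insertion count. Sonthalia and Gilbert (2020) obtain an asymptotic linear rate for a closely related method that generates and forgets constraints.

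**Sublinear Rates** The closest proofs to ours are the $O(1/T)$ analyses of block coordinate descent (Beck and Tetruashvili, 2013; Pang, 2016; Hong et al., 2017). We borrow their plan of bounding the squared error by the decrease in one pass and solving the resulting recursion. Those analyses treat rules that revisit every coordinate or choose greedily at a common iterate. DCD may never visit most coordinates, and it runs inference at a different iterate for each example. Lemma 1 below handles this difference. Lacoste-Julien et al. (2013) prove an $O(1/\epsilon)$ bound for a different algorithm on the L1-Loss SSVM.

**Random Orders** Li and Sun (2026) obtain dimension-free bounds for randomly permuted coordinate descent without constraints. Our Lemma 2 allows non-negativity constraints, uses a different argument, and loses a logarithmic factor.

## 3 Convergence Analysis

We begin with two elementary facts.

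**Effect of an Update** In Eq. (3), $v_j(\mathbf{z}')=v_j(\mathbf{z})-s\|\mathbf{a}_j\|^2$. Therefore
$$v_j(\mathbf{z}')\le0,\quad\text{with equality if }\alpha_j'>0 .\tag{4}$$
If $\alpha'_j=0$ then $s\le0$, so $s\,v_j(\mathbf{z}')\ge0$ in all cases. By Eq. (2),
$$F(\alpha)-F(\alpha')=s\,v_j(\mathbf{z}')+\tfrac12\|\mathbf{z}'-\mathbf{z}\|^2\ \ge\ \tfrac12\|\mathbf{z}'-\mathbf{z}\|^2 .\tag{5}$$
In particular, $F$ never increases, and $F\le0$ throughout training.

**Size of the Dual Variables** Applying Cauchy–Schwarz to the $l$ private features gives
$$F(\alpha)\ge\frac{\|\alpha\|_1^2}{4Cl}-\Delta\|\alpha\|_1\ge-Cl\Delta^2\qquad(\alpha\ge0).$$
Hence a minimizer $\alpha^*$ exists, $h_0\le Cl\Delta^2$, and both $\alpha^*$ and every iterate have $\ell_1$-norm at most $A$.

### 3.1 One Inference Pass

Let $\rho_t$ be the largest distance between two values taken by $\mathbf{z}$ during the inference pass of iteration $t$, including its initial and final values.

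**Lemma 1.** *Put $\eta=\sqrt L\,\rho_t$. At the end of iteration $t$,*
$$v_j(\mathbf{z})\le\delta+2\eta\ \text{ for all }j,\qquad v_j(\mathbf{z})\ge-\eta\ \text{ whenever }\alpha_j>0 .\tag{6}$$
*Consequently, $h_t\le A(\delta+3\sqrt L\,\rho_t)$.*

*Proof.* Since $\|\mathbf{a}_j\|\le\sqrt L$, any two values of $v_j$ during the pass differ by at most $\eta$.

Consider the moment when inference on example $i$ returns $k$. Either $v_k<\delta$, or $k$ is updated in the ensuing call. In the second case $v_k\le0$ after that update, so $v_k\le\eta$ now. As $k$ has the largest violation, every variable of example $i$ now has $v_j\le\delta+\eta$. At the end of the pass it has $v_j\le\delta+2\eta$.

A variable that ends the pass positive is in a working set, and received its final value from an update in this pass. By Eq. (4), $v_j=0$ just after that update, so $v_j\ge-\eta$ at the end.

Finally, Eq. (2) with $\beta=\alpha^*$ gives
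$$h_t\le\sum_j\alpha_j^*v_j(\mathbf{z})-\sum_j\alpha_jv_j(\mathbf{z})\le A(\delta+2\eta)+A\eta .\qquad\square$$

### 3.2 The Iteration Bound

It remains to pay for the movement $\rho_t$ with the decrease in $F$.

**Theorem 1.** *Run DCD-SSVM or DCD-Light with any update orders. Suppose each of the first $T$ inference passes makes at most $m$ updates, where $m\ge1$; the choice $m=N$ is always valid. Then*
$$h_T\le A\delta+\frac{36A^2Lm}{T+1}.$$
*In particular, if $\delta\le\epsilon/(2A)$, the iterate is $\epsilon$-optimal for every $T\ge72A^2LN/\epsilon$.*

*Proof.* Let $1\le t\le T$. The distance $\rho_t$ is at most the sum of the step lengths $\|\mathbf{z}'-\mathbf{z}\|$ in the pass. By Cauchy–Schwarz and Eq. (5),
$$\rho_t^2\le2m\,(h_{t-1}-h_t).\tag{7}$$
Put $\tilde h_t=h_t-A\delta$ and $K=18A^2Lm$. Lemma 1 and Eq. (7) give
$$\tilde h_t\le\sqrt{K(\tilde h_{t-1}-\tilde h_t)} .\tag{8}$$
We show by induction that $\tilde h_t\le2K/(t+1)$. Since $L\ge1/(2C)$, we have $\tilde h_0\le Cl\Delta^2\le2K$. If the claim first failed at some $t\ge1$, Eq. (8) would give
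$$\tilde h_{t-1}\ge\tilde h_t+\frac{\tilde h_t^2}{K}>\frac{2K(t+3)}{(t+1)^2}\ge\frac{2K}{t},$$
a contradiction. $\square$

Since $1/\epsilon=O(\epsilon^{-2}\log(1/\epsilon))$ as $\epsilon\to0$, this proves the main theorem of Chang and Yih. It also extends that theorem to DCD-Light.

## 4 Two Refinements

Nothing in this section is needed for Theorem 1. Both refinements start from Lemma 1.

### 4.1 Shuffled Working Sets

The worst-case value $m=N$ can be exponentially large in the input length. Shuffling lets us replace it by $12\,l\log_2(2T)$. The next proof combines the telescoping step of online gradient descent (Zinkevich, 2003) with exchangeability. Regret bounds were applied to sampling without replacement by Shamir (2016).

**Lemma 2.** *Fix the state before a call of UPDATEWEIGHT on $n\ge1$ variables. Suppose the first variable is fixed and the others are in uniformly random order. Let $D$ be the decrease in $F$ during the call, and let $\sigma$ be the largest distance of $\mathbf{z}$ from its value before the call. Then*
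$$\mathbb{E}\,\sigma^2\le6\log_2(2n)\,\mathbb{E}D .$$

*Proof.* Number the steps $0,\dots,n-1$. Step $k$ updates $j_k$, moves $\mathbf{z}_k$ to $\mathbf{z}_{k+1}$, and decreases $F$ by $D_k$. Put $d_k=\mathbb{E}D_k$ and $\sigma(p,q)=\max_{p\le k\le q}\|\mathbf{z}_k-\mathbf{z}_p\|$. With $\alpha$ denoting the value before the call, define
$$g_j(\mathbf{u})=\max_{s\ge-\alpha_j}\Big(s\,v_j(\mathbf{u})-\tfrac12s^2\|\mathbf{a}_j\|^2\Big)\ge0 .$$
Each variable is updated once, so $D_k=g_{j_k}(\mathbf{z}_k)$. Substituting the step actually taken into this maximum and using Eq. (5), we get, for every $\mathbf{u}$,
$$g_{j_k}(\mathbf{u})\ge D_k+(\mathbf{z}_{k+1}-\mathbf{z}_k)^T(\mathbf{z}_k-\mathbf{u})\ge\tfrac12\|\mathbf{z}_{k+1}-\mathbf{u}\|^2-\tfrac12\|\mathbf{z}_k-\mathbf{u}\|^2 .$$
Let $1\le p<q\le n$ and take $\mathbf{u}=\mathbf{z}_p$. Telescoping and $g_j\ge0$ give $\sigma(p,q)^2\le2\sum_{k=p}^{q-1}g_{j_k}(\mathbf{z}_p)$. Given $j_0,\dots,j_{p-1}$, the point $\mathbf{z}_p$ is fixed, and each $j_k$ with $k\ge p$ has the same distribution as $j_p$. Hence
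$$\mathbb{E}\,\sigma(p,q)^2\le2(q-p)\,d_p .\tag{9}$$

Let $Q=\lfloor\log_2n\rfloor$. For $0\le\nu<Q$, let $p_\nu$ minimize $d_k$ over $I_\nu=\{2^\nu,\dots,2^{\nu+1}-1\}$, and set $p_Q=n$. These indices are deterministic, $p_0=1$, and $0<p_{\nu+1}-p_\nu\le3\cdot2^\nu$. By Eq. (9),
$$\mathbb{E}\,\sigma(p_\nu,p_{\nu+1})^2\le6\sum_{k\in I_\nu}d_k .$$
Also $\sigma(0,1)^2\le2d_0$ by Eq. (5). The triangle inequality gives $\sigma\le\sigma(0,1)+\sum_{\nu<Q}\sigma(p_\nu,p_{\nu+1})$. Cauchy–Schwarz on these $Q+1\le\log_2(2n)$ terms finishes the proof. $\square$

**Theorem 2.** *Suppose that in each call of UPDATEWEIGHT, conditionally on the past and on the first variable, the remaining variables are in uniformly random order. Then, for $T\ge1$,*
$$\mathbb{E}\,h_T\le A\delta+\frac{432A^2L\,l\log_2(2T)}{T+1}.$$
*Thus, if $\delta\le\epsilon/(2A)$, the expected error is at most $\epsilon$ after $O(\epsilon^{-1}\log(1/\epsilon))$ iterations, with a constant depending only on $l$, $C$, $R$ and $\Delta$.*

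*Proof.* A working set gains at most one member per iteration, so $n\le T$ in every call. Let $\sigma_1,\dots,\sigma_l$ be the values of $\sigma$ for the successive calls in inference pass $t$, with $\sigma=0$ for an empty call. Then $\rho_t\le2\sum_i\sigma_i$, and Lemma 2 gives
$$\mathbb{E}\rho_t^2\le4l\sum_i\mathbb{E}\sigma_i^2\le24\,l\log_2(2T)\,\mathbb{E}(h_{t-1}-h_t).$$
By Lemma 1 and $(\mathbb{E}\rho_t)^2\le\mathbb{E}\rho_t^2$, Eq. (8) holds with $\tilde h_t=\mathbb{E}h_t-A\delta$ and $m=12\,l\log_2(2T)$. The induction in Theorem 1 applies unchanged. $\square$

### 4.2 A Linear Rate

If the constant need not be explicit, the conditions in Eq. (6) control the error quadratically. As in Iusem and De Pierro (1990), the idea is to identify the tight constraints first and then use linear algebra.

**Lemma 3.** *There is a $\kappa>0$, depending only on the data and $C$, with the following property. Let $\theta\ge0$, and let $\alpha\ge0$ satisfy $F(\alpha)\le0$. Suppose $v_j(\mathbf{z})\le\theta$ for all $j$, and $v_j(\mathbf{z})\ge-\theta$ whenever $\alpha_j>0$. Then $F(\alpha)-F^*\le\kappa\theta^2$.*

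*Proof.* Fix a minimizer $\alpha^*$, and write $\mathbf{z}^*=\mathbf{z}(\alpha^*)$, $\mathbf{u}=\mathbf{z}-\mathbf{z}^*$ and $h=F(\alpha)-F^*$. By optimality, $v_j(\mathbf{z}^*)\le0$, with equality if $\alpha_j^*>0$. Using Eq. (2) first at $\alpha^*$ and then at $\alpha$,
$$\tfrac12\|\mathbf{u}\|^2+\sum_j\alpha_j|v_j(\mathbf{z}^*)|\ =\ h\ \le\ 2A\theta-\sum_j\alpha_j^*\big(\theta-v_j(\mathbf{z})\big).\tag{10}$$
Every summand is non-negative. So $h\le2A\theta$ and $\|\mathbf{u}\|^2\le4A\theta$, and $\theta-v_j(\mathbf{z})\le2A\theta/\alpha_j^*$ whenever $\alpha_j^*>0$. It follows that $|v_j(\mathbf{z})|\le c\,\theta$ on the set $S=\{j:\alpha_j+\alpha_j^*>0\}$, where $c$ is independent of $\alpha$ and $\theta$.

If $\alpha_j>0$, then $|v_j(\mathbf{z}^*)|\le\theta+\sqrt{4AL\theta}$. There are finitely many numbers $v_j(\mathbf{z}^*)$, so this forces $v_j(\mathbf{z}^*)=0$ once $\theta$ is at most some fixed $\theta_0>0$. For such $\theta$, we have $v_j(\mathbf{z}^*)=0$ on all of $S$. Hence $|\mathbf{a}_j^T\mathbf{u}|=|v_j(\mathbf{z})|\le c\,\theta$ on $S$, and $h=\frac12\|\mathbf{u}\|^2$ by Eq. (10).

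The vector $\mathbf{u}$ lies in the span of $\{\mathbf{a}_j:j\in S\}$, and is zero if $S$ is empty. Otherwise $\max_{j\in S}|\mathbf{a}_j^T(\cdot)|$ is a norm on that span. There are finitely many possible sets $S$, so equivalence of norms gives $\|\mathbf{u}\|\le c'\theta$ with a single constant $c'$. This settles the case $\theta\le\theta_0$. For $\theta>\theta_0$, use $h\le2A\theta\le(2A/\theta_0)\theta^2$. $\square$

**Theorem 3.** *There is a $\gamma\in(0,1)$, depending only on the data and $C$, such that for all update orders,*
$$h_T\le2\kappa\delta^2+\gamma^TCl\Delta^2 .$$
*Thus $O(\log(1/\epsilon))$ iterations suffice whenever $\delta\le\sqrt{\epsilon/(4\kappa)}$.*

*Proof.* By Eq. (6), Lemma 3 applies with $\theta=\delta+2\sqrt L\rho_t$. Since $\theta^2\le2\delta^2+8L\rho_t^2$, Eq. (7) gives
$$h_t-2\kappa\delta^2\le M(h_{t-1}-h_t),\qquad M=16\kappa LN .$$
Equivalently, $h_t-2\kappa\delta^2\le\gamma\,(h_{t-1}-2\kappa\delta^2)$ with $\gamma=M/(1+M)$. Iterate this inequality. $\square$

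For small $\epsilon$, this covers a threshold equal to any fixed multiple of $\epsilon$.

**The Auxiliary Theorems of Chang and Yih** Neither was used above, and both can now be recovered.

For their Theorem 2, fix the working sets and restrict $F$ to their variables. Every variable is then updated in every pass, so Eq. (4) yields Eq. (6) with $\delta=0$. The proof of Theorem 3 gives linear convergence from any feasible point with $F\le0$, which includes every iterate.

For their Theorem 1, the usual argument applies (Tsochantaridis et al., 2004; Joachims et al., 2009). If $\delta>0$ and a newly inserted variable is updated first, that update lowers $F$ by at least $\delta^2/(2L)$. There are therefore at most $2LCl\Delta^2/\delta^2$ insertions.

## 5 Conclusion

The convergence of DCD-SSVM follows from one estimate: apart from the threshold term, the dual error after an inference pass is at most a constant times the distance moved during the pass. This estimate holds however the working sets change, so the iteration bound needs neither an insertion count nor an error bound.

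Our bound that is independent of the number of structures holds in expectation under shuffling, and we do not know whether the same rate holds for every order. It would also be useful to reduce its dependence on $l$ by exploiting the shuffling of the examples, which our analysis does not use.
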